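# One Shot Inverse Reinforcement Learning Beyond Potential Shaping

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) infers a reward from behavior. In a Markov decision process (MDP), even unlimited data from an expert determine the reward at best up to potential shaping, which is too little to transfer it to new dynamics. We show that this barrier does not apply to a demonstrator that is still learning the dynamics. From the states and actions of a *single* run in any finite episodic MDP, we recover the reward up to those potentials that are constant on the successors of each state-action pair. We also prove that nothing more is identifiable. When transitions have full support, only one additive constant per stage remains. For optimistic value iteration with bonus $\beta/\sqrt N$, our error is $\widetilde O(1/\beta)$. Up to logarithmic factors, even an observer who sees the rewards cannot do better. For a Boltzmann learner observed for $T$ episodes, the optimal error is of order $1/\sqrt{\log T}$.

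## 1 INTRODUCTION

A main reason to learn a reward, and not just imitate a policy, is that a reward can be reused when the environment changes. This runs into an identifiability problem. Potential shaping changes the reward without changing the behavior of an optimal or Boltzmann-rational expert [Ng et al., 1999, Cao et al., 2021]. Two rewards that are equivalent in this sense can prescribe opposite behavior under other dynamics.

Russell [1998] asked whether a reward can be inferred by watching an agent while it learns. Guo et al. [2022] showed that one run of a low-regret algorithm reveals the reward gaps of a multi-armed bandit. Guha et al. [2024] obtained such a guarantee for phased elimination in linear bandits, and noted that identifiability remains open for reinforcement learning.

In an MDP, the natural target would seem to be recovery up to shaping. We show that much more is possible. Suppose that each of two initial actions leads to a state $u$ or a state $v$ with equal probability, and that the reward is $+1$ at $u$ and $-1$ at $v$. This reward is a shaping of zero, so an expert behaves identically under it and under its negative. A learner, however, does not know that the two actions are equivalent. After a chance transition to $u$, it favors the action it has just taken. The observer sees both the transition and the reaction, and so can learn that $u$ is preferred to $v$, and by how much.

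**Contributions** We study two standard model-based demonstrators, one optimistic and one Boltzmann. Call a potential *flat* if it is constant on the possible successors of every state-action pair.

- We determine exactly what one demonstration identifies: the reward up to shaping by flat potentials (Theorems 4.1, 4.2 and 5.1). Under a connectivity condition, the estimate transfers to every other transition kernel (Corollary 4.1). The observer is not given the dynamics, an optimal policy or an optimal value.
- For the optimistic demonstrator, the error is $O(\beta^{-1}\log^{5/2}\beta)$, and $\Omega(1/\beta)$ is unavoidable even if rewards are observed. Consistency survives non-Gaussian noise and small arbitrary planning errors.
- For the Boltzmann demonstrator, the optimal error is $\Theta(1/\sqrt{\log T})$ whenever the dynamics are not deterministic.

**Outline of paper** Section 2 reviews related work and Section 3 sets up the problem. Section 4 presents the estimators and their guarantees, Section 5 gives the lower bounds, and Section 6 discusses limitations. Proofs are in the appendices.

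## 2 RELATED WORK

We discuss forward algorithms first and inverse problems second.

### 2.1 MODEL-BASED REINFORCEMENT LEARNING

Our optimistic demonstrator is the episodic form of MBIE-EB [Strehl and Littman, 2008], or UCBVI [Azar et al., 2017] without truncation. With one stage, it is the UCB demonstrator of Guo et al. [2022]. Our Boltzmann demonstrator follows the maximum causal entropy model [Ziebart et al., 2010] in its estimated MDP.

Near-equality of UCB indices underlies the bandit analysis of Kalvit and Zeevi [2021]. Our version for MDPs views exploration as a Frank–Wolfe method on occupancy measures [Hazan et al., 2019]. It uses the fast convergence of such methods toward interior points [Bach et al., 2012].

### 2.2 INVERSE REINFORCEMENT LEARNING

Cao et al. [2021] and Skalse et al. [2023] characterize the shaping ambiguity. Known remedies restrict the form of the reward [Fu et al., 2018] or use several environments or discount factors [Amin et al., 2017, Cao et al., 2021, Villin et al., 2026]. Our connectivity condition is a layered version of the decomposability condition of Fu et al.

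The closest works are Guo et al. [2022] and Guha et al. [2024], from whom we take the idea of reading gaps from confidence widths. Jacq et al. [2019] recover rewards up to shaping from soft policy improvements. Abdel Sadek et al. [2026] show that no-regret behavior alone does not determine preferences, and estimate normalized action values of Boltzmann learners. Petriconi et al. [2026] recover the internal gap estimates of randomized bandit algorithms. To our knowledge, no earlier guarantee goes beyond shaping for an unrestricted state-action reward and one run in one environment.

Relating choices to preceding transitions is a familiar diagnostic in behavioral neuroscience [Daw et al., 2011]. Our averaging over lags borrows from pre-averaging in high-frequency statistics [Jacod et al., 2009].

## 3 PROBLEM FORMULATION

### 3.1 PRELIMINARIES ON EPISODIC MDPS

The finite state space has layers $\mathcal S_1=\{s_1\},\dots,\mathcal S_H$, followed by a terminal state at which all values and potentials vanish. Each state has $A\ge2$ actions, and $E$ is the set of state-action pairs. The kernel $P$ moves from each layer to the next. Every state is reachable, and the nonzero entries of $P$ are at least $p$.

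A visit to $e\in E$ yields the reward $r(e)+\xi$, where $r\in[-1,1]^E$. The noise $\xi$ is independent of the past and of the next state. It is standard Gaussian unless stated otherwise.

For a kernel $q$ and a potential $\Phi$ on states, write $q\Phi(e)=\sum_{s'}q(s'|e)\Phi(s')$ and
$$D_q\Phi(s,a)=\Phi(s)-q\Phi(s,a).$$
Shaping adds $D_P\Phi$ to the reward. Backward induction gives $\|\Phi\|_\infty\le H\|D_q\Phi\|_\infty$, so $D_q$ is injective.

### 3.2 THE FORWARD ALGORITHMS

Episodes are numbered $k=0,\dots,T-1$. Let $N_k$, $\bar r_k$ and $P_k$ be the visit counts, empirical mean rewards and empirical kernel before episode $k$.

The **optimistic demonstrator** sets $b_k=\beta/\sqrt{N_k}$ and $R_k=\bar r_k+b_k$, and solves
$$Q_k=R_k+P_kV_k,\qquad V_k(s)=\max_aQ_k(s,a).$$
Here $Q_k=\infty$ at unvisited pairs and $0\cdot\infty=0$. It plays the greedy policy $\pi_k$, breaking ties by a fixed order. More generally, a **$\tau$-greedy demonstrator** may use any rule to select a deterministic policy with $Q_k(s,\pi_k(s))\ge V_k(s)-\tau$ for all $s$.

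The **Boltzmann demonstrator** with temperature $\lambda>0$ plays uniformly until every pair has been visited. After that it uses
$$Q_k=\bar r_k+P_kV_k,\qquad V_k(s)=\lambda\log\sum_a e^{Q_k(s,a)/\lambda},\qquad \pi_k(s,a)=e^{(Q_k(s,a)-V_k(s))/\lambda}.$$

Throughout, $c$ and $C$ are positive constants depending only on $|E|$, $p$ and, where relevant, $\lambda$. We record a standard type of regret guarantee.

**Lemma 3.1.** *Let $\Delta$ be the smallest positive value of $V^*(s)-Q^*(s,a)$. If $\beta^2\ge C\log T$, the optimistic demonstrator plays a suboptimal policy in at most $C\beta^2/\Delta^2$ episodes in expectation.*

This lemma is proved in Appendix A.

### 3.3 THE INVERSE PROBLEM

The observer sees the states and actions of one run, but no rewards. It knows $E$, $p$ and the demonstrator's parameters. Recall that $\Phi$ is flat if it is constant on $\operatorname{supp}P(\cdot|e)$ for every $e$. We measure error by
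$$\operatorname{err}(\hat r,r)=\min_{\Phi\text{ flat}}\|\hat r-r-D_P\Phi\|_\infty .$$
For deterministic dynamics, every potential is flat. For full-support dynamics, the minimum only removes one constant per layer.

## 4 METHODOLOGY AND MAIN RESULT

We split the reward into an advantage and a potential, and estimate them separately. For a reward $\rho$ and a kernel $q$, let $\mathsf A_q\rho$ be the advantage function $Q-V$ of the uniformly random policy. The operator $\mathsf A_q$ is linear and $\mathsf A_qD_q=0$. If $V^\circ$ is the value of the uniform policy in the true MDP, then
$$r=\mathsf A_Pr+D_PV^\circ. \tag{1}$$

For optimistic demonstrators we assume $\tau\le1/\beta$ and $T\ge\beta^2$, with $\beta$ larger than a constant. Set
$$L=\log\beta,\qquad n=\lfloor\kappa\beta^2\rfloor,\qquad \sigma=L+n\tau,$$
where $\kappa=\kappa(|E|,p)$ is a small constant fixed in Appendix A.

---

**Algorithm 1: Inverse estimator** (input: the first $3n$ episodes and a lag $m$)

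1. For $n\le k\le3n$, compute $y_k=-\mathsf A_{P_k}b_k$.
2. For $n\le j<2n$, compute the reaction
$$G_j(e)=(N_j(e)+1)\Big(\frac1m\sum_{l=m+1}^{2m}y_{j+l}(e)-y_j(e)\Big).$$
3. For each observed nonterminal transition $(e,s')$, let $\Psi(e,s')$ be $A/(A-1)$ times the average of $G_j(e)$ over the episodes $j\in[n,2n)$ in which it occurred.
4. Let $\hat\Phi$, together with offsets $(o_e)$, minimize $\sum_{e,s'}(\Psi(e,s')-\Phi(s')-o_e)^2$.
5. Return $\hat r=y_n+D_{P_n}\hat\Phi$.

---

Here and below, an estimator returns zero if one of its steps is undefined.

### 4.1 READING THE DEMONSTRATOR'S ADVANTAGES

Define the slack $d_k(s,a)=V_k(s)-Q_k(s,a)$. The Bellman equations say that $\bar r_k+b_k=D_{P_k}V_k-d_k$. Applying $\mathsf A_{P_k}$ gives
$$y_k=\mathsf A_{P_k}\bar r_k+z_k,\qquad z_k:=\mathsf A_{P_k}d_k. \tag{2}$$

**Lemma 4.1.** *For any $\tau$-greedy demonstrator and centered 1-sub-Gaussian noise, with probability $1-O(\beta^{-40})$ we have $\|d_k\|_\infty\le C\sigma/n$ for all $k\in[n,3n]$.*

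This lemma is proved in Appendix A. When $\tau=0$, the observer reads the demonstrator's empirical advantages to accuracy $\widetilde O(1/n)$. This is far finer than their statistical fluctuations, which have size $n^{-1/2}$.

### 4.2 ESTIMATING THE POTENTIAL

A transition from $e$ to $s'$ changes the empirical advantage of $e$ by about
$$(1-1/A)\,\frac{\xi+V^\circ(s')-PV^\circ(e)}{N_k(e)}.$$
Averaging many such changes removes $\xi$. The difficulty is that the slack is as large as a single change, and is driven by the same transitions. To obtain the optimal rate, we prove that the slack forgets a transition within $L^2$ episodes. The empirical advantage retains it.

**Lemma 4.2.** *With probability $1-O(\beta^{-10})$, there are numbers $o_e$ such that $|\Psi(e,s')-V^\circ(s')-o_e|\le C\varepsilon$ for every possible nonterminal transition, in each of the following cases.*

*(a) The demonstrator is exactly optimistic, the noise is Gaussian, $m=\lceil L^2\rceil$, and $\varepsilon=L^{5/2}/\beta$.*

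*(b) The demonstrator is $\tau$-greedy, the noise is centered and 1-sub-Gaussian, $m=\lceil\sigma\sqrt n/L\rceil$, and $\varepsilon=L\sqrt{L/\beta+\tau\beta}$.*

This lemma is proved in Appendix B.

### 4.3 MAIN RESULT: ESTIMATION ERROR BOUNDS

**Theorem 4.1.** *Consider any MDP as in Section 3.1, with $\beta\ge C$ and $T\ge\beta^2$. Given one run of the optimistic demonstrator, Algorithm 1 with $m=\lceil L^2\rceil$ satisfies*
$$\operatorname{err}(\hat r,r)\le\frac{C\log^{5/2}\beta}{\beta}$$
*with probability at least $1-1/\beta$. In case (b) of Lemma 4.2, the same holds with the bound $CL\sqrt{L/\beta+\tau\beta}$.*

No gap condition or unique optimal policy is needed. With $\beta^2=T^\alpha$ for $\alpha\in(0,1)$, the regret is $O(T^\alpha)$ and the error is $\widetilde O(T^{-\alpha/2})$. With $\beta^2=C\log T$, the regret is logarithmic and the estimator is still consistent.

For the Boltzmann demonstrator, reactions are masked by random action choices, and we measure them over geometrically growing blocks. Let $\hat x=N_T/T$, and let $\hat\pi$ be the empirical action frequencies at each state. Let $I_k(\cdot)$ indicate that a state, pair or transition occurs in episode $k$. For $e=(s,a)$ and $1\le i\le J=\lfloor\frac12\log_4T\rfloor$, set
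$$\hat Z_i=2^{-i}\!\!\sum_{4^i\le k<2\cdot4^i}\!\!\big(I_k(e,s')-P_T(s'|e)I_k(e)\big),\qquad
\hat Z_i'=2^{-i}\!\!\sum_{2\cdot4^i\le k<4^{i+1}}\!\!\big(I_k(e)-\hat\pi(e)I_k(s)\big),$$
$$\Psi(e,s')=\frac{\lambda\,J^{-1}\sum_{i}\hat Z_i\hat Z'_i}{(\log2)\,\hat x(e)\,(1-\hat\pi(e))\,P_T(s'|e)}. \tag{3}$$
Compute $\hat\Phi$ by Step 4 of Algorithm 1, and return $\hat r=\lambda\log\hat\pi+D_{P_T}\hat\Phi$.

**Theorem 4.2.** *Consider any MDP as in Section 3.1 and any $\delta\in(0,1)$. For all sufficiently large $T$, given one run of the Boltzmann demonstrator, this estimator satisfies $\operatorname{err}(\hat r,r)\le C/\sqrt{\delta\log T}$ with probability at least $1-\delta$.*

Join two states of a layer if both are possible successors of the same pair.

**Corollary 4.1.** *Suppose this graph is connected in every layer. Then, for every kernel $P'$ on the same layers, any policy that is optimal for $(\hat r,P')$ is $2H\operatorname{err}(\hat r,r)$-optimal for $(r,P')$.*

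These results are proved in Appendix B.

### 4.4 DISCUSSION ON VIABILITY OF ASSUMPTIONS

Two assumptions are essential. The demonstrator must estimate the dynamics, since an agent that plans with $P$ itself is invariant under all shaping. Rewards must also be attached to state-action pairs. Adding the realized difference $\Phi(s)-\Phi(s')$ to each reward changes $\bar r_k$ by exactly $D_{P_k}\Phi$, which affects no decision.

## 5 INFORMATION-THEORETIC LOWER BOUND

The next theorem shows that the error metric cannot be strengthened. It also shows that both rates are optimal, the first up to the factor $\log^{5/2}\beta$.

**Theorem 5.1.** *Fix $P$, and reveal it to the observer.*

*(a) If $r'-r=D_P\Phi$ with $\Phi$ flat, then the optimistic demonstrator generates the same law of states and actions under $r$ and $r'$. So does the Boltzmann demonstrator.*

*(b) For the optimistic demonstrator with $\beta^2\ge C\log T$, every estimator has $\operatorname{err}(\hat r,r)\ge c/\beta$ with probability at least $1/4$ for some $r$. This holds even if the estimator sees all rewards.*

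*(c) For the Boltzmann demonstrator, if $P$ is not deterministic, every estimator has $\operatorname{err}(\hat r,r)\ge c/\sqrt{\log T}$ with probability at least $1/4$ for some $r$.*

Theorem 5.1 is proved in Appendix C.

## 6 DISCUSSION

A model-based learner plans in a sequence of slightly different empirical environments, all of which the observer can reconstruct. We have shown that this variation does the work for which IRL usually needs several real environments.

The results are theoretical, and they have limitations. The constants are not explicit and deteriorate at least exponentially with $H$ in our proofs. The form of the learning algorithm must be known. Theorem 4.1 uses an early constant fraction of the exploration period, and does not cover truncated values or time-varying bonuses. We do not claim that the rate for $\tau$-greedy demonstrators is optimal. Model-free learners and function approximation are natural next cases.

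## A FORWARD ALGORITHM PROOFS

Let $\mathcal F_k$ contain the first $k$ episodes and the choice of $\pi_k$. An *observation* at $e$ consists of the reward and the indicator vector of the next state. Its mean is $\omega(e)=(r(e),P(\cdot|e))$, and its empirical mean is $\omega_k(e)$. Let $U_k(e)$ be the observation minus $\omega(e)$ if episode $k$ visits $e$, and zero otherwise. We may regard the observations at each pair as drawn in advance. Unmarked norms are Euclidean.

"With high probability" (w.h.p.) means with probability $1-O(\beta^{-40})$. We apply Azuma's inequality for sub-Gaussian increments with failure probability $\beta^{-100}$, which permits union bounds over all time windows. A predictable coefficient that is bounded only w.h.p. is set to zero when its bound fails. Constants with numerical subscripts do not depend on $\kappa$.

The following holds w.h.p.:

$(*)$ For all $e$ and $i\le3n$, the mean of the first $i$ observations at $e$ is within $C\sqrt{L/i}$ of $\omega(e)$, and each of their noises has size at most $C\sqrt L$.

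### A.1 PROOF OF LEMMA 3.1

With probability at least $1-1/T$, two facts hold throughout the run. First, $|\bar r_k-r+(P_k-P)V^*|\le b_k$ at visited pairs, which gives $V_k\ge V^*$ by backward induction. Second, $P_k(\cdot|e)\ge p/2$ on the true support whenever $N_k(e)\ge\beta^2$.

Suppose that $\pi_k$ is suboptimal and every pair it can reach has count at least $C_0\beta^2/\Delta^2$, where $C_0\ge4H^2$. Let $\mu$ be its occupancy measure under $P_k$. Then
$$0\le V_k(s_1)-V^*(s_1)=\langle\mu,R_k-D_{P_k}V^*\rangle\le 2H\Delta/\sqrt{C_0}-(p/2)^H\Delta,$$
which is false for large $C_0$. Thus each suboptimal policy visits a pair of smaller count with probability at least $p^H$. There are at most $|E|\lceil C_0\beta^2/\Delta^2\rceil$ such visits, and the failure event contributes at most one episode in expectation. ∎

### A.2 PROOF OF LEMMA 4.1

**Step 1: coverage.** We claim that w.h.p.
$$\min_eN_k(e)\ge c_0k\qquad(L^2\le k\le3n). \tag{4}$$
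For small $\kappa$, event $(*)$ gives $b_t\ge4$ and $b_t/2\le R_t\le2b_t$ at visited pairs, for all $t\le3n$.

Fix $k$ and put $u=c_0k$. Suppose some count is below $u$ at episode $t<k$, and take such a pair in the earliest layer. All pairs in earlier layers have counts at least $c_0L^2$, so their possible transitions have empirical probability at least $p/2$. Hence $V_t(s_1)\ge(p/2)^H\beta/(2\sqrt u)$.

If every pair reachable by $\pi_t$ had count above $C_1u$, then $\tau$-greediness would give $V_t(s_1)\le3H\beta/\sqrt{C_1u}$. This is impossible for large $C_1$. So episode $t$ visits a pair of count at most $C_1u$ with probability at least $p^H$.

If (4) fails at $k$, this applies to every $t<k$. Azuma's inequality then gives $p^Hk-C\sqrt{kL}\le|E|(C_1c_0k+1)$, which is false for small $c_0$. This proves (4). By $(*)$, we also get $\|\omega_k-\omega\|\le C\sqrt{L/k}$ in the same range.

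**Step 2: a moving equilibrium.** Let $\mathcal K$ be the compact convex set of kernels with the support of $P$ and nonzero entries at least $p/2$. The occupancy measures of $q\in\mathcal K$ form the polytope
$$\operatorname{Occ}(q)=\{x\ge0:\langle x,D_q\Phi\rangle=\Phi(s_1)\text{ for all }\Phi\}.$$
For $\|\theta\|_\infty\le1$, let $\nu(\theta,q)$ maximize $\langle\theta,x\rangle+2\sum_e\sqrt{x(e)}$ over $\operatorname{Occ}(q)$.

The polytope contains a positive point and the square root has infinite slope at zero. The unique maximizer is therefore positive, and
$$\theta+\nu^{-1/2}\in\operatorname{im}D_q. \tag{5}$$
The Hessian is negative definite and $D_q$ is injective, so $\nu$ is smooth by the implicit function theorem. By compactness, $\nu$ is bounded below and its first two derivatives are bounded. These bounds depend only on $|E|$ and $p$, since there are finitely many support patterns.

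Put
$$x_k=N_k/k,\qquad\theta_k=\sqrt k\,\bar r_k/\beta,\qquad\nu_k=\nu(\theta_k,P_k),\qquad h_k=x_k^{-1/2}-\nu_k^{-1/2}.$$
Then $\|\theta_k\|_\infty\le4\sqrt\kappa$. Telescoping along the observed trajectories shows that $x_k\in\operatorname{Occ}(P_k)$ exactly. By (5), $(\sqrt k/\beta)R_k-h_k\in\operatorname{im}D_{P_k}$. So the occupancy measure $\mu_k$ of $\pi_k$ under $P_k$ maximizes $\langle h_k,\cdot\rangle$ on $\operatorname{Occ}(P_k)$ to within $H\tau$.

Define $Y(x,\nu)^2=\sum_e(\sqrt{x(e)}-\sqrt{\nu(e)})^2/\sqrt{\nu(e)}$ and $Y_k=Y(x_k,\nu_k)$. Then $Y_k\asymp\|x_k-\nu_k\|$. By (4), the point $x_k+c_0(\nu_k-x_k)/\|\nu_k-x_k\|$ lies in $\operatorname{Occ}(P_k)$ whenever $\nu_k\neq x_k$. Also $\langle h_k,\nu_k-x_k\rangle\ge\frac12\|\nu_k-x_k\|^2$. Therefore
$$\langle h_k,\mu_k-x_k\rangle\ge c_1Y_k-H\tau. \tag{6}$$

**Step 3: drift.** We use the following facts.

- At $(x_k,\nu_k)$ we have $\nabla_xY^2=-h_k$, and both gradients of $Y^2$ are $O(Y_k)$.
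- $x_{k+1}-x_k=(I_k-x_k)/(k+1)$, and $\mathbb E[I_k|\mathcal F_k]=\mu_k+O(\sqrt{L/k})$.
- $(k+1)(\nu_{k+1}-\nu_k)$ is a linear function of $U_k$ with bounded predictable coefficients, plus $O(\sqrt\kappa+\sqrt{L/k})$. The term $\sqrt\kappa$ comes from the factor $\sqrt k$ in $\theta_k$.

Taylor expansion and (6) give
$$(k+1)(Y_{k+1}^2-Y_k^2)\le-\big(c_1-C_2\sqrt\kappa-C_2\sqrt{L/k}\big)Y_k+H\tau+CL/k+Y_kM_k,$$
where $M_k$ is a martingale difference with bounded sub-Gaussian parameter.

Take $C_2\sqrt\kappa\le c_1/4$. Choose a constant $\Lambda$ such that $(c_1/4)\log\Lambda$ exceeds the uniform upper bound on $Y$ by at least one. Put $\vartheta=C\sigma/n$ with $C$ large. Since $Y_{k+1}-Y_k\le(Y_{k+1}^2-Y_k^2)/(2Y_k)$, we obtain
$$Y_{k+1}-Y_k\le\frac{-c_1/4+M_k/2}{k+1}\qquad\text{if }n/\Lambda\le k<3n\text{ and }Y_k\ge\vartheta.$$
W.h.p. the martingale terms sum to $O(\sqrt{tL}/n)$ over every window of length $t$ in this range. By the choice of $\Lambda$, $Y$ therefore falls below $\vartheta$ before time $n$.

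For $k\in[n,3n]$, sum from the last time at which $Y<\vartheta$. A single step changes $Y$ by $O(\sqrt L/n)$, so
$$Y_k\le\vartheta+\frac{C\sqrt L}n+\sup_{t\ge0}\frac{C\sqrt{tL}-ct}{n}\le\frac{C\sigma}n. \tag{7}$$
Finally, $d_k$ is the slack of the reward $(\beta/\sqrt k)h_k$ under $P_k$. Hence $\|d_k\|_\infty\le2H(\beta/\sqrt k)\|h_k\|_\infty\le C\sigma/n$. ∎

We record a consequence. For $n\le j<j+t\le3n$, inequality (7) gives
$$N_{j+t}-N_j=t\nu_{j+t}+j(\nu_{j+t}-\nu_j)+O(\sigma).$$
By Azuma's inequality, $\|\omega_{j+t}-\omega_j\|\le C\sqrt{tL}/n$ w.h.p. Thus $j\|\nu_{j+t}-\nu_j\|\le C_3\sqrt\kappa\,t+C\sqrt{tL}$. For small $\kappa$ it follows that w.h.p.
$$N_{j+t}(e)-N_j(e)\ge ct-C\sigma\qquad\text{for all }e,j,t. \tag{8}$$

### A.3 THE SLACK FORGETS ITS PAST

Assume case (a) of Lemma 4.2 and fix $e$. Let $\tilde z_k$ be $nz_k(e)$ clipped to $[-CL,CL]$. By Lemma 4.1, we can choose $C$ so that w.h.p. no clipping occurs on $[n,3n]$.

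**Lemma A.1.** *With probability $1-O(\beta^{-10})$, the following holds for all $j\in[n,2n)$ and $l\in(m,2m]$. If $\alpha$ is $\mathcal F_{j+1}$-measurable, $|\alpha|\le2$ and $\mathbb E[\alpha|\mathcal F_j]=0$, then*
$$\big|\mathbb E[\alpha\tilde z_{j+l}\,|\,\mathcal F_j]\big|\le CL/\sqrt n .$$

We use the following form of Harris' theorem; see Hairer and Mattingly [2011]. Suppose a Markov kernel $K$ and a function $W\ge0$ satisfy $KW\le aW+b$ with $0<a<1$ and $b>0$. Suppose also that $\mathrm{TV}(K(x),K(y))\le1-c$ whenever $W(x)+W(y)\le4b/(1-a)$. Then
$$\mathrm{TV}(K^t(x),K^t(y))\le C(1+W(x)+W(y))e^{-c't},$$
with $C,c'$ depending only on $a,b,c$. Indeed, a maximal coupling contracts the quantity $1\{x\ne y\}\big(2+\frac c{2b}(W(x)+W(y))\big)$ in expectation.

*Proof of Lemma A.1.* Let $\mathcal G$ be the intersection of the high-probability events above. By Markov's inequality, with probability $1-O(\beta^{-10})$ the event $\mathcal G$ holds and $\mathbb P(\mathcal G^c|\mathcal F_j)\le1/n$ for all $j$. Fix $j$ and condition on such a history $\mathcal F_j$.

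**Step 1: a frozen chain.** Put $q=P_j$. For $X\in\mathbb R^E$, let $\Gamma(X)=V-Q$ be the slack of the optimal values for reward $X$ and kernel $q$. The map $\Gamma$ is Lipschitz, positively homogeneous and invariant under adding $D_q\Phi$.

Define a Markov kernel $K$ as follows. From $X$, play the greedy policy for $(X,q)$ for one episode in the true MDP. For each visited pair $f$, with reward $\rho$ and next state $s'$, add
$$\frac n{N_j(f)}\Big(\rho-\bar r_j(f)+V_j(s')-qV_j(f)-\tfrac12b_j(f)\Big) \tag{9}$$
to $X(f)$. This also defines a chain on the quotient $\mathbb R^E/\operatorname{im}D_q$. The mean of (9) is $-\gamma_f+O(\sqrt{L/n})$, where $\gamma_f=n\beta/(2N_j(f)^{3/2})$. The numbers $\gamma_f$ lie in $[c,C]$ and are proportional to $x_j(f)^{-3/2}$.

**Step 2: drift of the frozen chain.** Put $|X|^2=\min_\Phi\sum_f(X-D_q\Phi)(f)^2/\gamma_f$, and represent each class by its minimizer $X$. Let $X^+$ be the next state, and let $\mu$ be the greedy occupancy measure under $q$. Then
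$$\mathbb E|X^+|^2\le|X|^2-2\langle X,\mu\rangle+O(\sqrt{L/n})\|X\|+C.$$
Since $X=D_qV-\Gamma(X)$ and $x_j\in\operatorname{Occ}(q)$,
$$\langle X,\mu\rangle=V(s_1)=\langle\Gamma(X),x_j\rangle+\langle X,x_j\rangle.$$
The vector $X$ is a weighted orthogonal projection of $-\Gamma(X)$, with weight ratios at most $c_0^{-3/2}$. As $\Gamma\ge0$ and $x_j\ge c_0$, the first term is at least $c_4\|X\|$.

For the second term, minimality makes the coordinatewise product $Xx_j^{3/2}$ orthogonal to $\operatorname{im}D_q$. By (5), $x_j^{-1/2}-(h_j-\theta_j)\in\operatorname{im}D_q$. Therefore
$$|\langle X,x_j\rangle|=|\langle Xx_j^{3/2},h_j-\theta_j\rangle|\le(CL/n+C_4\sqrt\kappa)\|X\|.$$
We now fix $\kappa$, small enough for the earlier requirements and for $C_4\sqrt\kappa\le c_4/2$. Then $\mathbb E|X^+|^2\le|X|^2-c|X|+C$.

By Jensen's inequality, $\mathbb E|X^+|\le|X|-c$ when $|X|\ge C$. The increments of $|X|$ are uniformly sub-Gaussian. So $W=e^{c'|X|}$, with $c'$ small, satisfies the drift condition of Harris' theorem for $K$, and hence for $K^{|E|}$.

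**Step 3: overlap.** We show that for each $R$ there is $c(R)>0$ such that
$$\mathrm{TV}(K^{|E|}(X),K^{|E|}(X'))\le1-c(R)\qquad\text{if }\|X\|_\infty,\|X'\|_\infty\le R. \tag{10}$$
The idea is to let the noise imitate R-max exploration [Brafman and Tennenholtz, 2002].

Choose $M$ with $(p/2)^H(M-R)>H$. For $w\in[0,1]^E$ and $B\subseteq E$, let $X^{B,w}$ equal $w-M$ on $B$ and $X$ elsewhere. Adding $M$ to all coordinates does not change the greedy policy. It gives rewards in $[0,1]$ on $B$ and at least $M-R$ off $B$. If $B\ne E$, the optimal value then exceeds $H$, so the greedy policy has a trajectory that leaves $B$. This trajectory has probability at least $p^H$ under $P$.

Start from $B=\emptyset$ and repeatedly add the pairs of such a trajectory to $B$. Once $B=E$, use any possible greedy trajectory. This assigns to each $w$ a sequence of $|E|$ trajectories that cover $E$.

The greedy policies at the points $X^{B,w}$ are determined by the signs of boundedly many affine functions of $w$. These are the differences $Q^\pi(s,a)-Q^{\pi'}(s,a')$ over deterministic policies $\pi,\pi'$. Call $w$ *stable* if its sup-norm distance from the zero set of each nonconstant such function exceeds $\delta_0$. For a small constant $\delta_0$, the stable points have volume at least $2/3$.

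Let $w$ be stable. As long as every updated coordinate $f$ lands within $\delta_0$ of $w(f)-M$, the assigned trajectories remain consistent with the greedy policy. Given a trajectory, the updates (9) are independent Gaussians whose densities are bounded below on the relevant bounded range. Integrate out all but the last update of each coordinate. This shows that the law of the final state in $\mathbb R^E$ has a component with density at least $c$ at $w-M$.

The stable sets for $X$ and $X'$ intersect in volume at least $1/3$, which proves (10). Passing to the quotient does not increase total variation. Harris' theorem now gives, on the quotient,
$$\mathrm{TV}(K^t(X),K^t(0))\le Ce^{CL-ct}\le1/n\qquad(|X|\le CL,\ t\ge m/2). \tag{11}$$

**Step 4: comparison with the demonstrator.** For $j\le k\le j+2m$, put
$$X_k=n\big(R_k+(P_k-q)V_j-D_qV_j\big).$$
The values $Q_k,V_k$ also solve the Bellman equations for reward $R_k+(P_k-q)V_k$ and kernel $q$. On $\mathcal G$ we have $P_k-q=O(m/n)$ and $V_k-V_j=O(m\sqrt L/n)$. Hence
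$$nd_k=\Gamma(X_k)+O(n^{-0.9}). \tag{12}$$
The coordinate $X_k(f)$ changes only when $f$ is visited, and then by (9) plus $O(m\sqrt L/n)$.

Let $j'=j+\lfloor m/2\rfloor$. On $\mathcal G$, every pair is visited during $[j,j')$ by (8), and $|X_{j'}|\le CL$ by (12). Start the frozen chain $\tilde X$ from $X_{j'}$ at time $j'$. Give it the demonstrator's observations while their policies agree, and independent observations afterward.

Until the policies differ, $\tilde X_k-X_k=O(n^{-0.9})$ on $\mathcal G$. By (12), a first disagreement therefore requires a near tie
$$n|Q_k(s,a)-Q_k(s,a')|\le n^{-3/4}$$
for some $k\in[j',j+2m]$, some $s$ and some $a\ne a'$.

To bound its probability, draw the observations after time $j$ in advance. Then $Q_k$ is a function of these observations and of the vector $N_k-N_j$, which on $\mathcal G$ lies in $\{1,\dots,2m\}^E$. For each fixed such vector, $n(Q(s,a)-Q(s,a'))$ is affine in the first new Gaussian noise at $(s,a)$, with slope at least $1/3$. A union bound gives a near-tie probability of at most $C(2m)^{|E|}n^{-3/4}\le n^{-1/2}$.

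Let $\varphi(X)$ be $(\mathsf A_q\Gamma(X))(e)$, clipped as above. Outside an event of conditional probability $O(n^{-1/2})$, we have $\tilde z_{j+l}=\varphi(\tilde X_{j+l})+O(n^{-1/2})$. By (11), when $|X_{j'}|\le CL$,
$$\mathbb E[\varphi(\tilde X_{j+l})|\mathcal F_{j'}]=K^{j+l-j'}\varphi(0)+O(L/n).$$
The leading term is $\mathcal F_j$-measurable. Multiplying by $\alpha$ and taking the expectation given $\mathcal F_j$ proves the lemma. ∎

## B INVERSE ESTIMATOR PROPERTIES

Fix a possible nonterminal transition $(e,s')$, and put $\zeta_k=I_k(e,s')-P(s'|e)I_k(e)$. This is a coordinate of $U_k(e)$.

Given $\mathcal F_k$, the innovations $U_k(f)$ at distinct pairs are uncorrelated. For pairs in different layers, condition on the episode up to the later visit. Pairs in the same layer are never both visited. Consequently, suppose $\eta=\sum_f\ell_f(U_k(f))$ for predictable linear forms $\ell_f$, where $\ell_e$ sends an observation to $u\cdot(\text{reward}+V(\text{next state}))$. Then
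$$\mathbb E[\zeta_k\eta|\mathcal F_k]=u\,\mathbb E[I_k(e)|\mathcal F_k]\,P(s'|e)\big(V(s')-PV(e)\big). \tag{13}$$

### B.1 PROOF OF LEMMA 4.2

We suppress the argument $e$ in $y$, $z$ and $G$. Put
$$g=(1-1/A)\big(V^\circ(s')-PV^\circ(e)\big),\qquad n_e=N_{2n}(e)-N_n(e).$$
By (8), $n_e\ge cn$. Let $\alpha_j=(N_j(e)+1)\zeta_j/n$ for $j\in[n,2n)$, and $\alpha_j=0$ otherwise. These are martingale differences bounded by 2, and
$$\sum_{n\le j<2n}\zeta_jG_j=\frac1m\sum_{l=m+1}^{2m}\sum_j\alpha_j\,n(y_{j+l}-y_j). \tag{14}$$
In both cases $2m\le n$, so all times involved are at most $3n$.

The function $F(\rho,q)=(\mathsf A_q\rho)(e)$ is a polynomial, and $y_k=F(\omega_k)+z_k$ by (2). Taylor expansion gives, w.h.p.,
$$n\big(F(\omega_{i+1})-F(\omega_i)\big)=\eta_i+O(L/\sqrt n),\qquad\eta_i=\sum_f\frac{n\,\nabla_fF(\omega)\cdot U_i(f)}{N_i(f)+1}.$$
The parameters at $e$ affect no other action value in its layer or in later layers. So $\nabla_eF(\omega)$ sends an observation to $(1-1/A)(\text{reward}+V^\circ(\text{next state}))$.

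For fixed $l$, expand $F(\omega_{j+l})-F(\omega_j)$ into its increments $i=j,\dots,j+l-1$. The inner sum in (14) splits into four parts.

1. *Increments with $i=j$.* By (13), $\alpha_j\eta_j-I_j(e)P(s'|e)g$ is a martingale difference for $j\in[n,2n)$. This part is $n_eP(s'|e)g+O(L\sqrt n)$ w.h.p.
2. *Increments with $i>j$.* Exchanging the sums gives $\sum_i(\eta_i+O(L/\sqrt n))\sum_{i-l<j<i}\alpha_j$. The inner sum is predictable and w.h.p. $O(\sqrt{mL})$. This part is $O(L^{3/2}\sqrt{nm})$ w.h.p.
3. *The initial slack $-\sum_j\alpha_jnz_j$.* This is a martingale, so it is $O(\sigma\sqrt{nL})$ w.h.p.
4. *The final slack $\sum_j\alpha_jnz_{j+l}$.* Denote its average over $l$ by $\Xi$.

In case (a), replace $nz$ by $\tilde z$. By Lemma A.1, the conditional means $\mathbb E[\alpha_j\tilde z_{j+l}|\mathcal F_j]$ sum to $O(L\sqrt n)$. Along each residue class of $j$ modulo $l$, the centered terms are martingale differences of size $O(L)$. Summing over the $l$ classes gives $O(l\cdot L\sqrt{nL/l})$. Hence $|\Xi|\le CL^{5/2}\sqrt n$.

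In case (b), exchanging the sums gives, w.h.p.,
$$|\Xi|=\Big|\sum_inz_i\cdot\frac1m\sum_{j=i-2m}^{i-m-1}\alpha_j\Big|\le Cn\sigma\sqrt{L/m}.$$

With the stated choices of $m$, (14) equals $n_eP(s'|e)g+O(n\varepsilon)$ in both cases.

Let $\bar G=n_e^{-1}\sum_jI_j(e)G_j$, where sums now run over $[n,2n)$. This quantity does not depend on $s'$. It is $O(\sqrt{mL}+\sigma)$, by Lemma 4.1 and the bound on $\omega_{j+t}-\omega_j$ preceding (8). We have
$$\sum_jI_j(e,s')G_j=n_eP(s'|e)(g+\bar G)+O(n\varepsilon),\qquad\sum_jI_j(e,s')=n_eP(s'|e)+O(\sqrt{nL}).$$
In particular, the transition is observed. Since $(\sqrt{mL}+\sigma)\sqrt{L/n}=O(\varepsilon)$, the ratio of the two sums is $g+\bar G+O(\varepsilon)$. The lemma follows with $o_e=A\bar G/(A-1)-PV^\circ(e)$. ∎

### B.2 PROOF OF THEOREM 4.1 AND COROLLARY 4.1

Consider the linear map that restricts a potential to each support $\operatorname{supp}P(\cdot|e)$ and subtracts its unweighted mean there. Its kernel consists of the flat potentials. Its smallest nonzero singular value depends only on the support pattern.

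Step 4 of Algorithm 1 is least squares for this map. Lemma 4.2 therefore gives $\hat\Phi=V^\circ+\Phi_0+O(\varepsilon)$ with $\Phi_0$ flat. Because $P_n$ is supported within the support of $P$, we have $D_{P_n}\Phi_0=D_P\Phi_0$ exactly.

By (2), $y_n=\mathsf A_Pr+O(\sqrt{L/n}+\sigma/n)$. Using (1),
$$\hat r=\mathsf A_Pr+D_PV^\circ+D_P\Phi_0+O(\varepsilon)=r+D_P\Phi_0+O(\varepsilon).$$
This proves the theorem.

Under the hypothesis of the corollary, every flat $\Phi$ is constant on each layer, and so is $D_P\Phi$. Adding it changes the values of all policies by the same amount under any $P'$. The remaining error changes each value by at most $H\operatorname{err}(\hat r,r)$. ∎

### B.3 PROOF OF THEOREM 4.2

Let $\pi$, $V$ and $x$ be the Boltzmann policy of the true MDP, its soft value and its occupancy measure. Then $r=\lambda\log\pi+D_PV$. Set $\omega_k=0$ at unvisited pairs. Write $O_*(u)$ for a random variable whose $L^t$ norm is at most $C_tu$ for every $t<\infty$.

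**Step 1: linearization.** If $\|\bar r_k\|_\infty\le u$, episode $k$ visits any given pair with probability at least $e^{-C(1+u)}$.

Fix $D>0$. With probability $1-O(k^{-D})$, all running reward averages up to time $k$ are $O(\sqrt{\log k})$, and those based on at least $C_D\log k$ samples have size at most 2. The first bound gives a visiting probability of $k^{-o(1)}$, so all counts exceed $C_D\log k$ by time $k/2$. From then on, the visiting probability is at least a constant. By Azuma's inequality for both stages, $\min_eN_k(e)\ge ck$ with probability $1-O(k^{-D})$.

The supremum of the running averages has all moments. Since $\omega_k-\omega=N_k^{-1}\sum_{i<k}U_i$ at visited pairs, we get $\omega_k-\omega=O_*(k^{-1/2})$. The Boltzmann policy is a smooth bounded function of $\omega$. Hence $\pi_k-\pi$ and $N_k/k-x$ are also $O_*(k^{-1/2})$. Expanding to first order,
$$\pi_k(e)-\pi(e)=\frac1k\sum_{i<k}\eta_i+O_*(1/k),\qquad\eta_i=\sum_f\frac{\nabla_f\pi(e)\cdot U_i(f)}{x(f)}.$$
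Here $\nabla_e\pi(e)$ sends an observation to $\lambda^{-1}\pi(e)(1-\pi(e))(\text{reward}+V(\text{next state}))$.

**Step 2: one block.** Let $Z_i,Z_i'$ be $\hat Z_i,\hat Z_i'$ with $P,\pi$ in place of $P_T,\hat\pi$. Put $t=4^i$, $e=(s,a)$ and $x(s)=\sum_{a'}x(s,a')$. The $k$th summand of $Z'_i$ has conditional mean $x(s)k^{-1}\sum_{j<k}\eta_j+O_*(1/k)$. Orthogonality of martingale differences gives
$$\mathbb E[Z_iZ'_i|\mathcal F_t]=\frac{x(s)}t\sum_{2t\le k<4t}\frac1k\sum_{t\le j<2t}\mathbb E[\zeta_j\eta_j|\mathcal F_t]+O_*(t^{-1/2}).$$
By (13), this equals
$$\frac{\log2}\lambda\,x(e)(1-\pi(e))P(s'|e)\big(V(s')-PV(e)\big)+O_*(2^{-i}).$$

**Step 3: averaging.** The variables $Z_iZ'_i-\mathbb E[Z_iZ_i'|\mathcal F_{4^i}]$ are martingale differences in $i$ with bounded variance. Their average has $L^2$ norm $O(J^{-1/2})$.

The estimates $P_T,\hat\pi,\hat x$ have error $O_*(T^{-1/2})$. Since $4^J\le\sqrt T$, substituting them changes $Z_i$ and $Z_i'$ by $O_*(T^{-1/4})$. The quantities $x(e)$, $\pi(e)$, $1-\pi(e)$ and $P(s'|e)$ are all at least $c$.

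Chebyshev's inequality now shows that, with probability at least $1-\delta$, the estimate (3) equals $V(s')-PV(e)+O((\delta J)^{-1/2})$ for all transitions. The least-squares argument of Section B.2, with $V$ in place of $V^\circ$, completes the proof. ∎

## C PROOF OF LOWER BOUND (THEOREM 5.1)

**(a)** Couple the two runs through the same transitions and noises. While they agree, flatness gives $\bar r'_k-\bar r_k=D_P\Phi=D_{P_k}\Phi$ at every visited pair. Backward induction gives $Q'_k(s,a)=Q_k(s,a)+\Phi(s)$ for both demonstrators, including where the values are infinite. The next policies therefore agree, and the claim follows by induction on $k$.

For the other two parts we use Le Cam's two-point bound. Suppose that the observation laws under $r$ and $r'$ have KL divergence at most $1/2$, and hence total variation at most $1/2$. Then any estimator has error at least $\operatorname{err}(r,r')/2$ with probability at least $1/4$ under one of them.

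**(b)** Let $r$ be $0$ at the first action of each state and $-1/2$ elsewhere. Let $e$ be a suboptimal pair in the last layer, and put $r'=r+\epsilon1_e$. Shaping does not depend on the action in the last layer, so $\operatorname{err}(r,r')\ge\epsilon/2$.

The divergence between the full histories, rewards included, is $\epsilon^2\,\mathbb E_rN_T(e)/2$. By Lemma 3.1 this is at most $C\epsilon^2\beta^2$. Take $\epsilon=c/\beta$.

**(c)** Let $\Phi$ be the indicator of a state that lies in a transition support with at least two elements. Its sup-norm distance from every flat potential is at least $1/2$. Put $r=0$ and $r'=\epsilon D_P\Phi$, so that $\operatorname{err}(r,r')\ge\epsilon/(2H)$.

Give the observer the noise variables $\xi$ as well. Only the action probabilities then differ between the two experiments. On a common history in which all pairs have been visited,
$$\bar r'_k-\bar r_k=\epsilon D_{P_k}\Phi+\epsilon(P_k-P)\Phi.$$
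The first term does not change the Boltzmann policy. The second changes its logits by $O(\epsilon\|P_k-P\|)$. Softmax distributions whose logits differ by at most $u$ have divergence at most $u^2/2$.

By the chain rule and Step 1 of Section B.3, the total divergence is at most
$$C\epsilon^2\sum_{1\le k<T}\mathbb E_r\|P_k-P\|^2\le C\epsilon^2\log T.$$
Take $\epsilon=c/\sqrt{\log T}$. ∎
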